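# Random-Walk Rewiring: Linear Convergence at the Optimal Sparsity Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for Alternating Rewiring Compression (ARC) claims a linear rate under the concentrated Polyak–Łojasiewicz condition with $O(\kappa^2k^\star)$ nonzero weights, provided that gradient compression is accurate. We show that it fails as stated on a least-squares problem with two equations. We then obtain stronger conclusions for nonconvex objectives with Lipschitz Hessian, using a random walk on past gradients to choose new weights. No accuracy of compression is assumed. With $O(\kappa k^\star)$ weights, the method needs $O(\sqrt\kappa\log(1/\varepsilon))$ expected iterations after a warmup whose length does not depend on $\varepsilon$. A second variant converges linearly with $(1+\gamma)\kappa k^\star$ weights for any $\gamma>0$, which is sharp. It reads a dense gradient only a bounded expected number of times, however small $\varepsilon$ is.

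## 1 Introduction

Sparse training saves computation only if the active mask stays small and dense gradients are rarely needed. AC/DC [2] alternates dense and sparse training. ARC, introduced by Nittala, Gadhikar, Jacobs and Burkholz [1], replaces each dense phase by one that trains the current support and $q$ further coordinates with large gradients.

Theorem 2.2 of [1] concerns objectives that are $\beta$-smooth along sparse directions and satisfy the $(k^\star,\alpha)$-concentrated Polyak–Łojasiewicz (CPL) condition. With $\kappa=\beta/\alpha$, it claims convergence in $O(\kappa\log(1/\varepsilon))$ iterations using $O(\kappa^2k^\star)$ weights. It assumes that the discarded part of the gradient is small, and every iteration reads a dense gradient to select its coordinates. This leads to our question: *how many weights, iterations and dense gradients does linear convergence require?*

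We show that near a minimizer, one mask of about $\kappa k^\star$ coordinates captures enough of every gradient. A random walk in the cube finds such a mask during training. Our contributions are:

- We give a counterexample to Theorem 2.2 of [1]. It also applies to Theorem 1 of [2].
- For objectives with Lipschitz Hessian, we reduce the budget from $\kappa^2k^\star$ to $\kappa k^\star$ and the coefficient of $\log(1/\varepsilon)$ from $\kappa$ to $\sqrt\kappa$. We assume neither accurate compression nor a sparse minimizer.
- We prove linear convergence at every budget above the sharp threshold $\kappa k^\star$, with an expected number of dense gradients independent of $\varepsilon$.

### 1.1 Related work

**Hard thresholding and greedy growth.** Under restricted strong convexity, iterative hard thresholding (IHT) converges with $O(\kappa^2k^\star)$ weights [3], and its regularized version with $O(\kappa k^\star)$ [4]. These results do not cover CPL objectives, which may be nonconvex and have non-isolated minimizers. The greedy coordinate argument [5, 6] does cover them, but uses $O(\kappa k^\star\log(1/\varepsilon))$ weights. We know of no earlier valid linear rate under CPL at a budget independent of $\varepsilon$ and of the dimension.

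**Soft thresholding.** Thresholding accumulated gradients is the idea of linearized Bregman iterations, used for sparse training in [7, 8]. One of our warmups adapts proximal-gradient homotopy [9], with the threshold tied to the loss as in the square-root Lasso [10].

**Local acceleration.** The geometry of twice differentiable PL functions near their minimizers is described in [11]. Dense momentum methods are known to accelerate there [12, 13]. Unit momentum combined with averaging and restarts appears in [14]. Our task is to accelerate while keeping every iterate sparse.

**Random walks in the cube.** Moving a point without drift and freezing coordinates at the boundary is a device from balanced sampling [15] and discrepancy theory [16]. We use it together with CPL to bound the number of frozen coordinates from above.

## 2 Theory: Rewiring at a fixed budget

**Notation and queries.** The operator $P_A$ zeros the coordinates outside $A$, and $v_A$ is the restriction of $v$ to $A$. The operator $T_r$ keeps the $r$ entries of largest magnitude. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\star=\|T_{k^\star}v\|$, which is also a norm.

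Let $f:\mathbb R^N\to\mathbb R$ have finite infimum $f^\star$, and put $\Delta=f-f^\star$. We start at $\theta_0=0$ and write $\Delta_0=\Delta(\theta_0)$. For another starting point, translate $f$ and add $\|\theta_0\|_0$ to the sparsity.

**Assumption 2.1 (Objective).** The function $f$ is twice differentiable. For some $\beta\ge\alpha>0$ and $M\ge0$, the following hold at all points.

1. *Restricted smoothness:* $f(\theta+d)\le f(\theta)+\langle\nabla f(\theta),d\rangle+\frac\beta2\|d\|^2$ whenever $\|d\|_0\le2k$.
2. *CPL:* $\|\nabla f(\theta)\|_\star^2\ge2\alpha\Delta(\theta)$.
3. *Lipschitz Hessian:* $\|\nabla^2f(\theta)-\nabla^2f(\theta')\|_{\rm op}\le M\|\theta-\theta'\|$.

**Assumption 2.2 (Oracle).** A query at $\theta$ returns $\Delta(\theta)$ and a vector $g$ with
$$\|g-\nabla f(\theta)\|^2\le\sigma^2+\rho\,\Delta(\theta).$$
The error may be biased and may depend on the past, but not on the method's future coin tosses.

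A query is a *probe* if the method reads entries of $g$ outside its current mask. For $0<\varepsilon<\Delta_0$, set
$$L=\lceil\log_2(\Delta_0/\varepsilon)\rceil,\qquad \chi=M^2\Delta_0/\alpha^3 .$$
The number $\chi$ does not depend on $\varepsilon$, and it vanishes for least squares.

**Convergence without a compression assumption.** Both theorems concern the method of Section 4. The constants $c,C>0$ and those hidden in $O(\cdot)$ are universal.

**Theorem 2.3 (Accelerated convergence).** *Suppose Assumptions 2.1 and 2.2 hold with $\rho\le c\alpha$ and $k\ge C\kappa k^\star$. Random-Walk Rewiring queries only $k$-sparse points and almost surely returns one with*
$$\Delta(\theta)\le\varepsilon+C\sigma^2/\alpha .$$

*(a) The expected number of queries is $O(\sqrt\kappa\,L+\kappa\sqrt\chi)$.*

*(b) If also $k\ge C\kappa k^\star\log(2+\chi)$, it is $O\big(\sqrt\kappa\,L+\kappa\min\{L,\log(1+\chi)\}\big)$.*

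**Theorem 2.4 (Sharp budget and few probes).** *Let $0<\gamma\le1$. Suppose Assumptions 2.1 and 2.2 hold with $\rho\le c\gamma^2\alpha$ and*
$$k\ge(1+\gamma)\kappa k^\star .$$
*Lazy Random-Walk Rewiring queries only $k$-sparse points and almost surely returns one with $\Delta(\theta)\le\varepsilon+C\sigma^2/(\gamma^2\alpha)$. In expectation it makes*
$$O(\kappa\gamma^{-3}L+\kappa\gamma^{-4}\sqrt\chi)\ \text{ queries},\qquad O(\kappa k^\star/\gamma+\kappa\gamma^{-4}\sqrt\chi)\ \text{ probes}.$$

Appendix A contains the proofs.

**Comparison of hypotheses.** Relative to [1], we drop the sparse minimizer and the bound on the discarded gradient. We add a Lipschitz Hessian, access to $f-f^\star$, and a noise bound that holds for each query. As in [2], noise is measured on the whole gradient.

Appendix B relaxes each addition separately. Second-moment noise costs a logarithmic batch size. At the budget of Theorem 2.3(b), $O(\kappa L)$ queries suffice without knowing $f^\star$. With exact gradients, convexity can replace the Lipschitz Hessian, at a slower linear rate.

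## 3 The Mechanics of Mask Growth: Diagnosis

### 3.1 Magnitude Pruning Can Lock In a Wrong Mask

The update analyzed in [1] is $\theta_{t+1}=T_k(\theta_t-\eta h_t)$ with $\eta=1/(2\beta)$. Here $h_t$ is the gradient restricted to $\operatorname{supp}\theta_t$ and its $q$ largest remaining entries.

**Proposition 3.1.** *Let $k\ge2$, $q\ge k+1$ and $N\ge k+q$. There is a $2$-smooth, $(2,1)$-CPL convex quadratic with a $2$-sparse minimizer on which this update, with exact gradients, $\theta_0=0$ and any $\eta\in(0,\frac12]$, satisfies*
$$h_t=\nabla f(\theta_t)\quad\text{and}\quad\Delta(\theta_t)\ge\frac1{8(k-1)}\qquad\text{for all }t.$$

*Proof.* Let $r=(k-1)^{-1/2}$, $a=e_1+r(e_2+\dots+e_k)$ and
$$f(\theta)=\tfrac12(\langle a,\theta\rangle-1)^2+\tfrac12(\theta_{k+1}-r/2)^2 .$$
The nonzero Hessian eigenvalues are $2$ and $1$, and $(\partial_1f)^2+(\partial_{k+1}f)^2=2f$. The point $e_1+\frac r2e_{k+1}$ is a minimizer. Gradients have at most $k+1\le q$ nonzero entries, so nothing is discarded.

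If $\theta=xa$ with $x\ge0$, then
$$\theta-\eta\nabla f(\theta)=\big((1-2\eta)x+\eta\big)a+\tfrac{\eta r}2e_{k+1}.$$
The first $k$ entries are at least $\eta r$, so $T_k$ removes entry $k+1$. By induction that entry is always zero, and $f(\theta_t)\ge r^2/8$. ∎

Here $\kappa=k^\star=2$, both error parameters vanish, and $k$ is arbitrary. Hence no choice of constants makes Theorem 2.2 of [1] true. The iteration is plain IHT, so Theorem 1 of [2] also fails for step sizes up to $1/\beta$, with its CPL condition read as in Assumption 2.1. This does not affect the experiments of either paper.

### 3.2 One Small Mask Sees Every Local Gradient

CPL lets each gradient have its own $k^\star$ important coordinates. Near a minimizer, one set serves for all of them.

**Theorem 3.2.** *Under Assumption 2.1, let $H$ be the Hessian at a minimizer. Let $0<\omega<1$ and suppose $K=\kappa k^\star\big(\frac{1+3\omega}{1-\omega}\big)^2<2k$. There is a set $I$ with $|I|\le K$ such that*
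$$\|(Hw)_I\|^2\ge\omega^2\alpha\;w^\top Hw\qquad\text{for all }w\in\mathbb R^N .$$
*In particular, $\operatorname{rank}H\le\kappa k^\star$.*

The proof, in Appendix A.2, feeds a random walk with gradients that the current mask misses. Training encounters such gradients whenever it stalls, which suggests the following method.

## 4 Method: Random-Walk Rewiring

**Conventions.** Replacing $f$ by $f/\alpha$, we assume from now on that $\alpha=1$ and $\beta=\kappa$. This divides $M,\sigma,\rho,\varepsilon$ by $\alpha$ and preserves $\chi$ and $L$. Fix $0<\nu\le1/60$ with $\rho\le\nu^2/64$, and put
$$b(\theta)=\sqrt{2\Delta(\theta)},\qquad b_\circ=\frac{\nu^2}{10M}\in(0,\infty].$$
The method returns the first queried point with $\Delta\le\varepsilon+64\sigma^2/\nu^2$. Every gradient that it uses therefore satisfies
$$\|g-\nabla f(\theta)\|\le\nu\,b(\theta)/8. \tag{1}$$

A *warmup* first finds $\theta^\circ$ with $b(\theta^\circ)\le2b_\circ$. The method then runs *attempts*, which maintain a point $\theta$, a mask $A\supseteq\operatorname{supp}\theta$ and a score $u\in[-1,1]^N$. Each attempt starts at $\theta^\circ$ with $A=\operatorname{supp}\theta^\circ$. A failed attempt is repeated with fresh coins.

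**Warmups.** If $b(\theta_0)\le2b_\circ$, take $\theta^\circ=\theta_0$ and $u^\circ=0$. Otherwise use one of two procedures.

The *greedy warmup* repeats $\theta\leftarrow\theta-T_{k^\star}(g)/(2\kappa)$ until $b(\theta)\le2b_\circ$.

The *soft warmup* with capacity $k'$ repeats these steps.

1. Query at $\theta$. Put $\bar b=\max\{b(\theta),b_\circ\}$ and $\lambda=(1-2\nu)\bar b/\sqrt{k^\star}$.
2. Let $u$ be the projection of $(2\kappa\theta-g)/\lambda$ onto $[-1,1]^N$. Form the soft-thresholded step $\theta^+=\theta-(g+\lambda u)/(2\kappa)$.
3. If $\|\theta^+\|_0>k'$, zero entries of $\theta^+$ outside $\operatorname{supp}\theta$ until exactly $k'$ nonzero entries remain.
4. If $2\kappa\|\theta-\theta^+\|\le\nu\bar b$, output $(\theta^\circ,u^\circ)=(\theta^+,u)$. Otherwise set $\theta\leftarrow\theta^+$.

**Momentum attempts.** Put $q=\kappa k^\star/L$, $s=\kappa^{-1/2}$ and $n=\lceil12\sqrt\kappa\rceil$, so that $12\le ns\le13$. Start with $u=0$ and repeat the following *phase*.

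1. Fail if $|A|+q>k$. Otherwise put $\lambda=40\,b(\theta)\sqrt{\kappa/q}$, and let $\Pi$ be the projection onto the box $\{v:v_A=0,\ \|v\|_\infty\le\lambda\}$.
2. Set $x_0=\xi_0=p_0=0$. For $t=0,\dots,n-1$, let $y_t=x_t-sp_t$, query $g_t$ at $\theta+y_t$, and put
$$\xi_{t+1}=\xi_t+sg_t,\qquad p_{t+1}=\xi_{t+1}-\Pi\xi_{t+1},\qquad x_{t+1}=x_t-sp_{t+1}.$$
3. Query $\theta'=\theta+\frac1n\sum_{t<n}y_t$. If $\Delta(\theta')\le\Delta(\theta)/2$, *accept*: set $\theta\leftarrow\theta'$ and add $\operatorname{supp}\theta'$ to $A$.
4. Otherwise *reject*: put $h=\Pi\xi_n/(2\lambda)$, set $u\leftarrow u\pm h$ with a fair random sign, and add to $A$ every $i$ with $|u_i|\ge\frac12$.

The score stays in the cube, because $h$ vanishes on $A$, $\|h\|_\infty\le\frac12$, and $|u_i|<\frac12$ outside $A$.

**Lazy attempts.** For a nonzero $h$ vanishing on $A$, define $\mathrm{Freeze}(h)$ as follows. If no $i\notin A$ has $|u_i|=1$, let $[-\tau_-,\tau_+]$ be the interval of $\tau$ for which $u+\tau h$ lies in the cube. Move to $u+\tau_+h$ with probability $\tau_-/(\tau_++\tau_-)$, and to $u-\tau_-h$ otherwise. This move has mean zero. Whether or not a move was needed, add to $A$ one index $i\notin A$ with $|u_i|=1$.

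A lazy attempt starts with $u=u^\circ$ and repeats these steps.

1. Query at $\theta$, read $g_A$, and put $\hat b=b(\theta)$.
2. While $\|g_A\|<\nu\hat b$, call $\mathrm{Freeze}(P_{A^c}g)$. Fail as soon as $|A|>k$.
3. Set $\theta\leftarrow\theta-P_Ag/(2\kappa)$.

Step 3 is the compressed-gradient step of ARC. A query is a probe only if step 2 calls Freeze.

**Combined settings.** Theorem 2.3 uses $\nu=1/3000$ and momentum attempts. Part (a) uses the soft warmup with $k'=\lfloor k/2\rfloor$, and part (b) uses the greedy warmup. Theorem 2.4 uses $\nu=\gamma/60$, the soft warmup with $k'=k$, and lazy attempts.

## 5 Budget, Query and Probe Tradeoffs

The table omits universal constants, except in the last budget.

| Result | Budget | Queries | Probes |
|---|---|---|---|
| Claim of [1] (refuted above) | $\kappa^2k^\star$ | $\kappa L$ | all |
| Greedy growth [5, 6] | $\kappa k^\star L$ | $\kappa L$ | all |
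| Theorem 2.3(a) | $\kappa k^\star$ | $\sqrt\kappa L+\kappa\sqrt\chi$ | all |
| Theorem 2.3(b) | $\kappa k^\star\log(2+\chi)$ | $\sqrt\kappa L+\kappa\log(1+\chi)$ | all |
| Theorem 2.4, $\gamma=1$ | $\lceil2\kappa k^\star\rceil$ | $\kappa L+\kappa\sqrt\chi$ | $\kappa k^\star+\kappa\sqrt\chi$ |

At the budget $\kappa^2k^\star$ of [1], Theorem 2.3(b) applies even when $\chi$ is exponential in $\kappa$. Its query bound is never worse than $O(\kappa L)$.

**The threshold is sharp.** Take $N=\lfloor\kappa k^\star\rfloor$ and $f(\theta)=\frac\kappa2\|\theta-\mathbf 1\|^2$. Then $\|\nabla f\|_\star^2\ge\frac{k^\star}N\|\nabla f\|^2\ge2\Delta$, so Assumption 2.1 holds with $M=0$. Every point with fewer than $N$ nonzero entries has $\Delta\ge\kappa/2$. Thus no budget below $\lfloor\kappa k^\star\rfloor$ suffices under Assumption 2.1.

## 6 Conclusion

Under CPL, magnitude pruning can keep the wrong weights forever. Choosing weights by a random walk restores linear convergence at the smallest possible budget. It also permits either acceleration or a number of dense gradients independent of the accuracy. We have not optimized the constants, and we do not claim that the dependence on $\chi$ or $\gamma$ is optimal.

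## A Convergence theory

We keep the normalization $\alpha=1$.

### A.1 Descent and the local model

CPL, and restricted smoothness applied with $d=-P_U\nabla f(\theta)/\kappa$, give
$$\|\nabla f(\theta)\|_\star\ge b(\theta),\qquad \|\nabla f(\theta)_U\|\le\sqrt\kappa\,b(\theta)\quad\text{for }|U|\le2k. \tag{2}$$

Suppose $\|p\|_0\le2k$ and $\|p\|\ge\nu b(\theta)/2$. Then (1) gives $\|g-\nabla f(\theta)\|\le\|p\|/4$, so restricted smoothness yields
$$\Delta\Big(\theta-\frac p{2\kappa}\Big)\le\Delta(\theta)-\frac{\langle g,p\rangle}{2\kappa}+\frac{\|p\|^2}{4\kappa}. \tag{3}$$

We also use the standard growth bound for PL functions [6]. Along gradient flow, while $b>0$, we have $\dot b=-\|\nabla f\|^2/b\le-\max\{\|\dot\theta\|,b\}$. The flow from $\theta$ thus has length at most $b(\theta)$, exists for all time, and converges to a minimizer $z(\theta)$ with
$$\|\theta-z(\theta)\|\le b(\theta). \tag{4}$$

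**Lemma A.1 (Local model).** *Let $z$ be a minimizer, $H=\nabla^2f(z)$ and $\|w\|_H=(w^\top Hw)^{1/2}$. For all $w$, all $|U|\le2k$ and all $2k$-sparse $d$,*
$$\|Hw\|_\star\ge\|w\|_H,\qquad\|(Hw)_U\|\le\sqrt\kappa\,\|w\|_H,\qquad\|d\|_H\le\sqrt\kappa\,\|d\|. \tag{5}$$
*Let $\mathcal B$ be the closed ball about $z$ of radius $\nu/M=10b_\circ/\nu$. If a minimizer $z'$ and the point $z'+w$ lie in $\mathcal B$, then*
$$\|\nabla f(z'+w)-Hw\|\le\nu\|w\|,\qquad\big|b(z'+w)^2-\|w\|_H^2\big|\le\nu\|w\|^2. \tag{6}$$

*Proof.* As $t\downarrow0$, we have $\nabla f(z+tw)=tHw+o(t)$ and $b(z+tw)=t\|w\|_H+o(t)$. Inserting these into (2), and into restricted smoothness at $z$, gives (5). On $\mathcal B$ the Hessian is within $\nu$ of $H$, so Taylor's formula at $z'$ gives (6). ∎

### A.2 The random walk

**Lemma A.2 (The walk is short and concentrated).** *Let $H$ be as in Lemma A.1 and $0<\omega<1$. Let $u_0,\dots,u_m\in[-1,1]^N$ satisfy the following.*

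- *The point $u_0$ is deterministic, and $\|u_0-Hw_0\|\le\omega\sqrt{k^\star}$ for some $w_0$.*
- *For $j\ge1$, $u_j=u_{j-1}+\tau_jh_j$ with $\|h_j-Hw_j\|\le\omega\|w_j\|_H$.*
- *The vectors $h_j,w_j$ are determined before $\tau_j$ is drawn, and $\tau_j$ has conditional mean zero.*

*Then*
$$\mathbb E\sum_{j=1}^m\|\tau_jw_j\|_H^2\le k^\star\Big(\frac{1+\omega}{1-\omega}\Big)^2,\qquad\mathbb E\|T_{2k}u_m\|^2\le\kappa k^\star\Big(\frac{1+3\omega}{1-\omega}\Big)^2 .$$

*Proof.* Put $W=w_0+\sum_j\tau_jw_j$ and
$$R=u_m-HW=(u_0-Hw_0)+\sum_j\tau_j(h_j-Hw_j).$$
By (5), $(1-\omega)\|\tau_jw_j\|_H\le\|\tau_jh_j\|_\star\le2\sqrt{k^\star}$. Thus $H^{1/2}W$ and $R$ are the final values of martingales with bounded increments.

Let $X=(\mathbb E\|W\|_H^2)^{1/2}$ and $Y=(\mathbb E\|R\|^2)^{1/2}$. Orthogonality of the increments gives
$$X^2=\|w_0\|_H^2+\mathbb E\sum_j\|\tau_jw_j\|_H^2,\qquad Y^2\le\omega^2k^\star+\omega^2X^2 .$$
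In particular $Y\le\omega(\sqrt{k^\star}+X)$.

Since $u_m$ lies in the cube, (5) gives $\|W\|_H\le\|HW\|_\star\le\sqrt{k^\star}+\|R\|$. By Minkowski's inequality, $X\le\sqrt{k^\star}+Y$. Combining the two bounds,
$$X\le\frac{1+\omega}{1-\omega}\sqrt{k^\star},\qquad Y\le\frac{2\omega}{1-\omega}\sqrt{k^\star}.$$
This proves the first claim. For the second, (5) gives $\|T_{2k}u_m\|\le\sqrt\kappa\|W\|_H+\|R\|$. Its $L^2$ norm is at most $\sqrt\kappa(X+Y)$. ∎

*Proof of Theorem 3.2.* Start with $A=\emptyset$ and $u=0$. While $|A|<2k$ and some $w$ has $\|(Hw)_A\|<\omega\|w\|_H$, call $\mathrm{Freeze}(P_{A^c}Hw)$. Its argument is nonzero by (5).

Lemma A.2 applies, with zero steps after the process stops. Since $|u_i|=1$ on $A$, it gives $\mathbb E|A|\le K$. Some outcome therefore has $|A|\le K<2k$. That outcome stopped because no such $w$ remained, and we take $I=A$.

If $(Hw)_I=0$, then $w^\top Hw=0$ and so $Hw=0$. Hence $\operatorname{rank}H\le|I|\le K$. Let $\omega\downarrow0$. ∎

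From now on, $H$ and $\mathcal B$ refer to $z=z(\theta^\circ)$, which is fixed before any attempt begins.

### A.3 Warmups

A warmup is run only when $b(\theta_0)>2b_\circ$. Hence $b(\theta^\circ)\le2b_\circ$ will imply $\Delta(\theta^\circ)\le\Delta_0$. Note also that $b(\theta_0)/b_\circ=10\sqrt{2\chi}/\nu^2$.

**Lemma A.3 (Greedy warmup).** *Each greedy step multiplies $\Delta$ by at most $1-1/(3\kappa)$. When the warmup is run, it takes at most $\lceil3\kappa\min\{L,\ln(50\chi/\nu^4)\}\rceil$ steps.*

*Proof.* For $p=T_{k^\star}g$ we have $\langle g,p\rangle=\|p\|^2$, and $\|p\|\ge(1-\nu/8)b(\theta)$ by (1) and (2). By (3), $\Delta$ decreases by at least $\|p\|^2/(4\kappa)\ge\Delta/(3\kappa)$. The warmup ends once $\Delta\le\max\{\varepsilon,2b_\circ^2\}$, and $\Delta_0/(2b_\circ^2)=50\chi/\nu^4$. ∎

**Lemma A.4 (Soft warmup).** *Let $(1+60\nu)\kappa k^\star\le k'\le k$. The soft warmup takes $O(\kappa\nu^{-4}\sqrt\chi)$ steps. Its output satisfies $b(\theta^\circ)\le2b_\circ$, $|u_i^\circ|=1$ on $\operatorname{supp}\theta^\circ$, and $\|u^\circ-Hw_0\|\le3\nu\sqrt{k^\star}$ for some $w_0$.*

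*Proof.* If the warmup is skipped, take $w_0=0$. Otherwise consider one step and put $p=2\kappa(\theta-\theta^+)$. On $\operatorname{supp}\theta\cup\operatorname{supp}\theta^+$ we have $p_i=g_i+\lambda u_i$, and elsewhere $p_i=0$. Also $u_i=\operatorname{sign}\theta_i^+$ on $\operatorname{supp}\theta^+$. Therefore
$$\langle g,p\rangle=\|p\|^2-\lambda\langle u,p\rangle,\qquad\langle u,p\rangle\le2\kappa\big(\|\theta\|_1-\|\theta^+\|_1\big).$$

*Number of steps.* In every step except the last, $\|p\|>\nu\bar b$, so (3) gives
$$\Delta(\theta^+)+\lambda\|\theta^+\|_1\le\Delta(\theta)+\lambda\|\theta\|_1-\frac{\nu^2\bar b^2}{4\kappa}. \tag{7}$$
The function $\varphi(x)=\int_0^x\max\{\sqrt{2t},b_\circ\}^{-1}dt$ is concave, and $\varphi'(\Delta(\theta))=1/\bar b$. Dividing (7) by $\bar b$ shows that the nonnegative potential
$$\varphi(\Delta(\theta))+(1-2\nu)\|\theta\|_1/\sqrt{k^\star}$$
drops by at least $\nu^2b_\circ/(4\kappa)$. It starts at no more than $b(\theta_0)$. So there are at most $1+4\kappa b(\theta_0)/(\nu^2b_\circ)=O(\kappa\nu^{-4}\sqrt\chi)$ steps.

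*The last step is not truncated.* Suppose that step 3 removed an entry. Restrict $p$ to the $k'$ coordinates of $\operatorname{supp}\theta^+$. By (1), (2) and the inequality $(1-2\nu)\sqrt{1+60\nu}\ge1+21\nu$, valid for $\nu\le1/60$,
$$\|p\|\ge\lambda\sqrt{k'}-(\sqrt\kappa+\nu/8)\bar b\ge20\nu\bar b .$$
This contradicts the stopping test. Hence in the last step $p=g+\lambda u$ on all coordinates.

*The output.* In the last step,
$$b(\theta)\le\|\nabla f(\theta)\|_\star\le\lambda\sqrt{k^\star}+\tfrac98\nu\bar b<\bar b,$$
so $b(\theta)<b_\circ=\bar b$. Restricted smoothness and (2) give $b(\theta^+)\le b(\theta)+\sqrt\kappa\|\theta^+-\theta\|\le2b_\circ$.

By (4), both $\theta$ and $z(\theta)$ lie within $4b_\circ$ of $z(\theta^+)$, hence in $\mathcal B$. Put $w_0=-(\theta-z(\theta))/\lambda$. Since $u=(p-g)/\lambda$, inequalities (1) and (6) give
$$\|u-Hw_0\|\le\frac{17\nu b_\circ}{8\lambda}\le3\nu\sqrt{k^\star}.\qquad∎$$

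### A.4 Momentum attempts

In this subsection $\nu=1/3000$.

**Lemma A.5 (One phase).** *Consider a phase from $\theta$ with $|A|+q\le k$, and write $b=b(\theta)$. Suppose the ball of radius $26b$ about $\theta$ lies in $\mathcal B$. Then all points queried in the phase lie in that ball, and together they use fewer than $q$ coordinates outside $A$. If the phase is rejected, there is $w'$ with*
$$\|h-Hw'\|\le\tfrac12\|w'\|_H,\qquad\|w'\|_H^2\ge\frac{9q}{1600\kappa}.$$

*Proof.* Let $w=\theta-z(\theta)$, so that $\|w\|\le b$. Define
$$\mathcal E_t=\big(\|w+x_t\|_H^2+\|p_t\|^2\big)^{1/2},\qquad G_t=\bigcup_{j\le t}\operatorname{supp}p_j\setminus A .$$
We prove by induction that, for $t\le n$,
$$\mathcal E_t\le1.1\,b+tsb/50\le2b,\qquad|G_t|<q. \tag{8}$$
For $t=0$ this follows from (6). Suppose it holds up to some $t<n$.

*Step 1: the next gradient.* We have $\|y_t\|\le2b(t+1)s\le26b$, so $\|w+y_t\|\le27b$. Since $p_t$ is $k$-sparse, (5) gives
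$$\|w+y_t\|_H\le\|w+x_t\|_H+\|p_t\|\le\sqrt8\,b .$$
By (6), $b(\theta+y_t)^2\le8b^2+729\nu b^2\le9b^2$. Then (1) and (6) give
$$\|g_t-H(w+y_t)\|\le28\nu b\le b/100. \tag{9}$$
Together with (5), this yields $\|(g_t)_U\|\le3\sqrt\kappa\,b$ whenever $|U|\le k$.

*Step 2: the support.* Every $i\in G_{t+1}$ has $s\sum_{j\le t}|g_{j,i}|>\lambda$. If $G_{t+1}$ contained a set $U$ of size $\lceil q\rceil\le k$, then
$$40\sqrt\kappa\,b=\lambda\sqrt q\le s\sum_{j\le t}\|(g_j)_U\|\le39\sqrt\kappa\,b,$$
which is false. Hence $|G_{t+1}|<q$, and $p_{t+1}-p_t$ is $k$-sparse.

*Step 3: the energy.* Let $Q(x)=\frac12\|w+x\|_H^2$. Note that $x_{t+1}-y_t=-s(p_{t+1}-p_t)$. Expanding $Q$ at $y_t$, and using (5) and the convexity of $Q$, we get
$$Q(x_{t+1})\le Q(x_t)-s\langle H(w+y_t),p_{t+1}\rangle+\tfrac12\|p_{t+1}-p_t\|^2 .$$
The projection inequality gives $\langle\Pi\xi_{t+1}-\Pi\xi_t,p_{t+1}\rangle\ge0$. Consequently
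$$s\langle g_t,p_{t+1}\rangle\ge\langle p_{t+1}-p_t,p_{t+1}\rangle=\tfrac12\big(\|p_{t+1}\|^2-\|p_t\|^2+\|p_{t+1}-p_t\|^2\big).$$
Combining these with (9) gives $\mathcal E_{t+1}^2\le\mathcal E_t^2+\frac{sb}{50}\mathcal E_{t+1}$. Thus $\mathcal E_{t+1}\le\mathcal E_t+sb/50$, which proves (8). The claims about the queried points follow, including for their average $\theta'$.

*Step 4: rejection.* Put $\bar w=\theta'-z(\theta)$, so that $\|\bar w\|\le27b$. Summing (9) and using $\|p_n\|\le2b$ gives
$$\|\Pi\xi_n-nsH\bar w\|\le3b .$$
If the phase is rejected, (6) gives $\|\bar w\|_H^2\ge b^2/2-729\nu b^2\ge b^2/4$. For $w'=ns\bar w/(2\lambda)$ we therefore have $\|w'\|_H\ge3b/\lambda$ and $\|h-Hw'\|\le3b/(2\lambda)$. Substituting the value of $\lambda$ finishes the proof. ∎

*Proof of Theorem 2.3.* For large enough $C$, Lemmas A.3 and A.4 give $b(\theta^\circ)\le2b_\circ$ and $\|\theta^\circ\|_0\le k/2$. The warmup accounts for the second term in each query bound. Now fix an attempt and condition on everything before it.

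After $i$ accepted phases, $b(\theta)\le2b_\circ2^{-i/2}$. By induction, the balls required in Lemma A.5 lie within distance
$$2b_\circ+52b_\circ\sum_{i\ge0}2^{-i/2}\le180b_\circ$$
of $z(\theta^\circ)$. They are therefore contained in $\mathcal B$, and the lemma applies to every phase. In particular, all queries are $k$-sparse. At most $L$ phases are accepted, and they add at most $Lq=\kappa k^\star$ coordinates.

Apply Lemma A.2 with $\omega=\frac12$ to the first $m$ rejected phases, padding with zero steps if there are fewer. Let $m\to\infty$. The first bound shows that the expected number of rejections is at most
$$9k^\star\cdot\frac{1600\kappa}{9q}=1600L .$$
So the attempt makes $O(\sqrt\kappa L)$ queries in expectation.

Let $I$ be the set of coordinates added by rejections. Their scores never change again and have magnitude at least $\frac12$. The second bound of Lemma A.2 and monotone convergence give $\mathbb E\min\{|I|,2k\}\le100\kappa k^\star$. Failure requires $|I|>k/2-2\kappa k^\star$, which is at least $200\kappa k^\star$ when $C\ge404$. By Markov's inequality, failure has probability at most $\frac12$.

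Both estimates hold conditionally on earlier attempts. Restarts therefore multiply the bound on the expected cost by at most two. The accuracy of the output follows from the stopping rule. ∎

### A.5 Lazy attempts

**Lemma A.6 (One lazy attempt).** *Suppose $b(\theta^\circ)\le2b_\circ$ and $\|u^\circ-Hw_0\|\le3\nu\sqrt{k^\star}$ for some $w_0$. Allow step 1 to use any $\hat b\in[b(\theta)/2,b(\theta)]$ determined by the past. Then each update multiplies $\Delta$ by at most $1-\nu^2/(8\kappa)$. At the end of the attempt, $I=\{i\in A:|u_i|=1\}$ satisfies*
$$\mathbb E|I|\le(1+30\nu)\kappa k^\star .$$

*Proof.* In an update, $p=P_Ag$ has $\|p\|\ge\nu b(\theta)/2$. By (3),
$$\Delta(\theta)-\Delta(\theta^+)\ge\frac{\|p\|^2}{4\kappa}\ge\frac{\nu^2}{8\kappa}\Delta(\theta).$$
It follows that
$$b(\theta)-b(\theta^+)\ge\frac{\Delta(\theta)-\Delta(\theta^+)}{b(\theta)}\ge\frac\nu4\|\theta^+-\theta\| .$$
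The path thus has length at most $8b_\circ/\nu$. By (4), every iterate $\theta$ and its minimizer $z(\theta)$ lie within $8b_\circ/\nu+4b_\circ$ of $z(\theta^\circ)$, hence in $\mathcal B$.

Consider a call to Freeze, with $h=P_{A^c}g$, and put $w=\theta-z(\theta)$. By (4) and (6), $\|w\|_H^2\ge(1-\nu)b(\theta)^2$. Also
$$\|h-Hw\|\le\|g_A\|+\|g-\nabla f(\theta)\|+\|\nabla f(\theta)-Hw\|\le\tfrac{17}8\nu\,b(\theta)\le3\nu\|w\|_H .$$
By (5), $h\ne0$, so the call is well defined.

There are at most $k+1$ calls, and $|I|\le k+1\le2k$. Lemma A.2 with $\omega=3\nu$ gives
$$\mathbb E|I|\le\kappa k^\star\Big(\frac{1+9\nu}{1-3\nu}\Big)^2\le(1+30\nu)\kappa k^\star,$$
where the last inequality uses $\nu\le1/60$. ∎

*Proof of Theorem 2.4.* Take $\nu=\gamma/60$. By Lemma A.4, the warmup takes $O(\kappa\gamma^{-4}\sqrt\chi)$ steps and supplies the hypotheses of Lemma A.6. Moreover $I=A$ throughout each attempt.

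An attempt makes $O(\kappa\gamma^{-2}L)$ queries, all at $k$-sparse points. Every probe enlarges $A$, so it makes at most $(1+\gamma/2)\kappa k^\star$ probes in expectation. Failure requires $|I|>k$, which has conditional probability at most
$$\frac{1+\gamma/2}{1+\gamma}\le1-\frac\gamma4 .$$
Restarts therefore multiply the bounds on both expected costs by at most $4/\gamma$. ∎

## B Relaxing the assumptions

**Second-moment noise.** Suppose repeated samples at $\theta$ are independent and satisfy only $\mathbb E\|g-\nabla f(\theta)\|^2\le V$, where $V=\sigma^2+\rho\Delta(\theta)$. We use the median selection of [17].

Each sample is within $2\sqrt V$ of the gradient with probability at least $\frac34$. By Hoeffding's inequality, a strict majority of $r$ samples are this close, except with probability $e^{-r/8}$. Choose the sample that is the centre of the smallest ball containing a strict majority. This ball has radius at most $4\sqrt V$ and contains a close sample, so the chosen sample has error at most $6\sqrt V$.

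Thus $O(\log(T/\delta))$ samples per query give Assumption 2.2, up to constants, for $T$ queries with probability $1-\delta$. In lazy attempts, apply the selection separately inside and outside the mask.

**Proposition B.1 (Unknown optimal value).** *In the setting of Theorem 2.3(b), let the oracle return $f(\theta)$ in place of $\Delta(\theta)$. There is a method with $k$-sparse queries that first queries a point with $\Delta\le\varepsilon+C\sigma^2/\alpha$ after $O(\kappa L)$ queries in expectation.*

*Proof.* Take $\nu=1/60$ and consider the run up to the first query with $\Delta\le\varepsilon+64\sigma^2/\nu^2$. Until then (1) holds. Make $\lfloor k/(4k^\star)\rfloor$ greedy steps. By Lemma A.3, within $O(\kappa L)$ queries they either reach the target or end with $b\le2b_\circ$. Then run lazy attempts with $u^\circ=0$, failing when $|A|>k/2$.

Divide each attempt into epochs. At the start of an epoch, where the gap is some unknown $D$, make $\lceil5\kappa\rceil$ greedy steps on a copy of the iterate. These use at most $6\kappa k^\star\le k/2$ extra coordinates and reach a value $\bar f\in[f^\star,f^\star+D/4]$. Discard the copy. Use $\hat b=\sqrt{2(f(\theta)-\bar f)}$ until $f(\theta)-\bar f$ falls below a third of its initial value.

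During the epoch, $D/4\le f(\theta)-\bar f\le\Delta(\theta)\le D$, so $\hat b\in[b/2,b]$. At its end, $\Delta\le D/2$. By Lemma A.6, an attempt has at most $L$ epochs and $O(\kappa L)$ queries. Failure requires $|I|>k/4\ge3\kappa k^\star$, which has probability at most $\frac12$. ∎

**Proposition B.2 (Convexity in place of a Lipschitz Hessian).** *Let $f$ be convex and differentiable and satisfy parts 1 and 2 of Assumption 2.1. Let $\sigma=\rho=0$, $0<\gamma\le1$ and $k\ge(1+\gamma)\kappa k^\star$. Run one lazy attempt from $\theta=u=0$ with $\nu=\gamma/(60k)$, always choosing $u+\tau_+h$ in Freeze. It reaches $\Delta\le\varepsilon$ with $O(\kappa k^2\gamma^{-2}L)$ queries and at most $k$ probes.*

*Proof.* The query bound follows from (3), so it suffices to show that $|A|\le k$ always holds. After at most $k+1$ calls to Freeze, made at points $\theta_j$, we have $u=\sum_j\tau_jh_j$ with $\tau_j\ge0$. Put $v=\sum_j\tau_j\nabla f(\theta_j)$.

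Each call has $\|h_j-\nabla f(\theta_j)\|\le\nu b(\theta_j)$. By (2), it follows that $(1-\nu)\tau_jb(\theta_j)\le\|\tau_jh_j\|_\star\le2\sqrt{k^\star}$. Hence
$$\|u-v\|\le\frac{2(k+1)\nu}{1-\nu}\sqrt{k^\star}\le\frac\gamma{10}\sqrt{k^\star}.$$

The first call has $\tau_1>0$, so we may put $\bar v=v/\sum_j\tau_j$. Averaging the tangent-plane inequalities at the points $\theta_j$ shows that $f-\langle\bar v,\cdot\rangle$ is bounded below. It therefore has arbitrarily small gradients, so $\bar v$ is a limit of gradients of $f$. By (2), $\|v_A\|\le\sqrt\kappa\|v\|_\star$. Consequently
$$\sqrt{|A|}=\|u_A\|\le\sqrt\kappa\big(\sqrt{k^\star}+\|u-v\|\big)+\|u-v\|\le(1+\gamma/5)\sqrt{\kappa k^\star}\le\sqrt k.\qquad∎$$
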